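# PRIVATE LINEAR REGRESSION VIA DOWN-PRIVACY AND A FAIR COIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main theorem of Rubinstein, Ge and Hopkins (2026) on $(\varepsilon,\delta)$-differentially private linear regression. We show that a pared-down version of their STAR algorithm runs in time $O(nd^2)$ and attains excess risk $\alpha$ on $d$-dimensional Gaussian data with

$$n=\widetilde O\left(\frac{d}{\alpha^2}+\frac{d\log(1/\delta)}{\alpha\varepsilon}+\frac{d\log(1/\delta)}{\varepsilon}\right)$$

samples. Their running time and their last two terms carry an extra factor of $1+\log(1/\delta)/\sqrt d$, which we remove.

Two observations shorten the proof. First, if each subsample is also rejected on the toss of a fair coin, then rejections can be published, and no private check of the acceptance rate is needed. Second, least squares with Student-$t$ noise has a density that can be compared pointwise before and after a deletion.

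**Keywords:** differential privacy; linear regression; subsampling; down-sensitivity

## 1 INTRODUCTION

Linear regression is routinely run on personal data, and *differential privacy* (DP) is the standard way to limit what the result reveals about one person (Dwork & Roth, 2014). Ordinary least squares (OLS) is hard to privatize because one added sample can move it arbitrarily far. Until recently, efficient private algorithms paid for this through the condition number of the covariates (Liu et al., 2023), a superlinear dependence on $d$ (Anderson et al., 2025), or a quadratic dependence on $1/\varepsilon$ (Brown et al., 2024).

Rubinstein et al. (2026) avoided all three costs with STAR. Their algorithm tests random subsamples for robustness to *deleting* a sample, and averages noisy OLS fits of the subsamples that pass. Its analysis needs a private test of the acceptance rate, a five-step hybrid argument for each draw, bounds on cross-leverages, and a separate private estimate of the noise level.

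Our contribution is a proof of the same guarantees that needs none of these four components. It consists of four short lemmas for privacy and one Gaussian calculation for accuracy. From the literature we use only DP composition, the classical OLS deletion formulas, and textbook tail bounds.

### 1.1 Results

**Definition 1.1** (Differential Privacy). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in F]\le e^\varepsilon\Pr[\mathcal A(\widetilde D)\in F]+\delta$ whenever $F$ is measurable and $D,\widetilde D$ are $n$-sample datasets that differ in one sample.

Privacy must hold on all inputs. Accuracy is measured in the following model.

**Definition 1.2** (Gaussian Linear Model). The samples are independent, with $x_i\sim\mathcal N(0,\Sigma)$ and $y_i\mid x_i\sim\mathcal N(x_i^\top\beta^\star,\sigma^2)$, where $\Sigma\succ0$, $\sigma>0$ and $\beta^\star\in\mathbb R^d$ are arbitrary. The *excess risk* of $\hat\beta$ is $\|\Sigma^{1/2}(\hat\beta-\beta^\star)\|/\sigma$.

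Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$ and $\alpha>0$. This covers the range $\varepsilon<1$, $\delta<1/10$ in which STAR is analyzed. Given a failure probability $\gamma\in(0,1/2]$, set

$$\Lambda=\lceil100\ln(4n/\gamma)\rceil,\qquad B=\lceil\log_2(2/\delta)\rceil+\Lambda .$$

Running time counts operations on real numbers and draws of uniform or Gaussian variables.

**Theorem 1.3** (Privacy and utility of LEAN-STAR). *LEAN-STAR (Algorithm 2) is $(\varepsilon,\delta)$-DP and needs no information about $\Sigma$, $\sigma$ or $\beta^\star$. Suppose that*

$$n\ge10^4\,\Lambda^2\left(\frac d{\alpha^2}+\frac{dB}{\alpha\varepsilon}+\frac{dB}{\varepsilon}\right).\tag{1}$$

*Then its expected running time is $O(nd^2)$ on every input. On data from Definition 1.2, it has excess risk at most $\alpha$ with probability at least $1-\gamma$.*

Taking $\gamma=n^{-100}$ gives the bound in the abstract, where $\widetilde O$ hides only powers of $\log n$. The time bound can also be made worst-case (Appendix C).

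For comparison, Theorem 1.3 of Rubinstein et al. (2026) gives time $\widetilde O(nd^2(1+\lambda))$ and sample complexity

$$\widetilde O\left(\frac d{\alpha^2}+\frac{d(1+\lambda)\log(1/\delta)}{\alpha\varepsilon}+\frac{d(1+\lambda)\log(1/\delta)}{\varepsilon}\right),\qquad\lambda=\frac{\log(1/\delta)}{\sqrt d}.$$

We obtain each of these guarantees with $\lambda$ replaced by $0$. Part of the simplification lies in the algorithm: we prove the guarantees for LEAN-STAR and do not reanalyze the original pseudocode. Table 1 compares the two proofs.

| Task | Rubinstein et al. (2026) | This paper |
|---|---|---|
| Handling rejections | Private acceptance-rate check (Cor. A.4, Thms. A.5, D.6) | A fair coin |
| Privacy of one draw | Five-step hybrid (Thm. A.2, Lemmas B.4–B.6) | One density ratio and Lemma 1.5 |
| Stability test | Leverages, residuals, cross-leverages | Leverages, residuals |
| Unknown $\sigma$ | Private estimator of Brown et al. (2024) | Scale invariance |
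| Gaussian data pass the test | Lemmas C.5–C.7 | One Gram–Schmidt argument |

Table 1: Components of the two proofs. Numbers in the middle column refer to their paper.

### 1.2 Techniques

#### 1.2.1 Setting and Challenges

**Subsample-Test-Aggregate.** A *rate-$t$ subsample* $S\subseteq[n]$ contains each index independently with probability $t$. STAR draws such subsamples *conditioned* on passing a randomized stability test. It adds Gaussian noise to the OLS fit of each one and averages the results.

**The Cost of Conditioning.** Conditioning divides by the acceptance rate, which depends on the data and may be tiny. STAR therefore first checks privately that this rate is large, and keeps the check efficient by taking $t\lesssim\varepsilon/\log(1/\delta)$.

Their simpler test, which uses only leverages and residuals, needs subsamples of size about $d\log(1/\delta)$. Together with the restriction on $t$, this costs $d\log^2(1/\delta)/\varepsilon$ samples, as in their STAR-LITE. They bring in cross-leverages to make the subsamples smaller.

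We do not condition. The check and its restriction on $t$ then disappear, and leverages and residuals are enough.

#### 1.2.2 Down-Privacy: A Reduction Without Conditioning

Write $D_{-i}$ for $D$ with sample $i$ deleted, and $D_S$ for the samples indexed by $S$. We ask for just one direction of the DP inequality.

**Definition 1.4** (Down-Privacy). An algorithm $\mathcal A$, defined on datasets of every size, is *$(c,\eta)$-down-private* if for all $D$, all $i$ and all measurable $F$,

$$\Pr[\mathcal A(D)\in F]\le c\,\Pr[\mathcal A(D_{-i})\in F]+\eta .\tag{2}$$

Subsampling supplies the other direction, because any given sample is usually absent.

**Lemma 1.5** (Down-Privacy to Privacy). *If $\mathcal A$ is $(c,\eta)$-down-private and $S$ is a rate-$t$ subsample with $t\le1/2$, then $D\mapsto\mathcal A(D_S)$ is $(2ct,t\eta)$-DP.*

**The Fair Coin.** We treat REJECT as an ordinary output. A stability test would normally violate (2) on this output, since deleting an outlier can turn certain rejection into certain acceptance. But if the algorithm rejects every input with probability at least $1/2$, then (2) holds with $c=2$ for every $F$ that contains REJECT. The only price is that half of the subsamples are wasted.

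#### 1.2.3 LEAN-STAR: Down-Private Regression

**The Test.** We summarize the robustness of a regression by one scale-free number.

**Definition 1.6** (Score). A dataset $D=(X,y)\in\mathbb R^{N\times d}\times\mathbb R^N$ is *regular* if $[X\ y]$ has rank $d+1$. For regular $D$, let $M=X^\top X$, $H=XM^{-1}X^\top$ and $r=y-Hy\neq0$. The *score* $s(D)$ is given by

$$\frac1{s(D)}=\max_{j\in[N]}\ \max\left\{H_{jj},\ \frac{d\,r_j^2}{\|r\|^2}\right\}.$$

A deletion lowers a large score by at most a constant.

**Lemma 1.7** (Effect of One Deletion). *Let $D$ be regular with $s=s(D)>4$, and let primes denote the quantities for $D'=D_{-i}$. Then $D'$ is regular, and*

$$s(D')\ge s-4,\qquad\det M'\ge\tfrac12\det M,\qquad\|r'\|^2\ge\left(1-\frac2{ds}\right)\|r\|^2 .$$

**The Noise.** On an accepted subsample, we perturb the labels at a random scale and run OLS.

> **Algorithm 1: DRAW**
>
> **Input:** $D=(X,y)$, with any number $N\ge0$ of rows.
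>
> 1. Toss a fair coin. If it shows tails, or if $D$ is not regular, return REJECT.
> 2. Continue with probability $\min\{1,2^{s(D)-2B}\}$. Otherwise return REJECT.
> 3. Draw independent $g\sim\mathcal N(0,I_N)$ and $W\sim\chi^2_{dB}$, and return
> $$M^{-1}X^\top\left(y+\frac{\|r\|}{\sqrt W}\,g\right).$$

**Lemma 1.8** (Density of a Draw). *For regular $D$, the vector in line 3 has density*

$$f_D(\beta)=C_{d,B}\,\frac{\sqrt{\det M}\ \|r\|^{dB}}{\|y-X\beta\|^{dB+d}},$$

*where $C_{d,B}$ depends only on $d$ and $B$.*

Deleting a sample can only shrink the denominator, for every $\beta$. When $s(D)\ge B$, Lemma 1.7 shows that the numerator shrinks by at most a constant factor. Datasets with smaller scores are almost always rejected. These three facts give the following lemma.

**Lemma 1.9** (DRAW is Down-Private). *DRAW is $(128,2^{-B})$-down-private.*

**Aggregation.** It remains to repeat and average.

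> **Algorithm 2: LEAN-STAR**
>
> **Input:** $D$ with $n$ rows, and parameters $\varepsilon,\delta,\alpha,\gamma$.
>
> 1. Set
> $$k=\Lambda\left\lceil\frac{225}{\alpha^2B}\right\rceil,\qquad t=\min\left\{\frac1k,\ \frac{\varepsilon}{256\min\{k,\sqrt{8kB}\}}\right\}.$$
> 2. For $j=1,\dots,k$, independently draw a rate-$t$ subsample $S_j$ and run $\mathrm{DRAW}(D_{S_j})$.
> 3. Return the mean of the outputs other than REJECT, or REJECT if there are none.

### 1.3 Related Work

**Private Least Squares.** Our starting point is Rubinstein et al. (2026). The subsample-test-aggregate design, the soft threshold analyzed through Sherman–Morrison, and averaging under advanced composition are all theirs. Our density comparison extends the determinant argument that their Lemma B.5 applies to centered Gaussians. Earlier, Brown et al. (2024) built a private regression algorithm on leverages and residuals, and suggested that studentizing could remove the need to know $\sigma$. What we add is the use of a coin in place of conditioning, and the pairing of a scale-free score with Student-$t$ noise.

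**Subsampling and One-Sided Guarantees.** Lemma 1.5 is a one-directional form of privacy amplification by subsampling (Kasiviswanathan et al., 2011). Its proof pairs $S$ with $S\setminus\{i\}$, as does Theorem A.2 of Rubinstein et al. (2026). Brown et al. (2026) use the same pairing for monotone statistics. Dharangutte & Sanyal (2026) use it for scores that are monotone under deletion, with geometric weights that push a boundary term into $\delta$. A different asymmetric privacy notion appears in Kotsogiannis et al. (2020). Randomly discarding runs of a mechanism is also a tool in private selection (Cohen et al., 2023).

**Posterior Sampling.** The density $f_D$ is a tempered version of the classical posterior for regression with unknown variance. The privacy of posterior sampling goes back to Dimitrakakis et al. (2014) and Wang et al. (2015). For Gaussian posteriors, Wang (2019) bounds the per-instance privacy loss by leverages and residuals. Zhou & Liu (2026) note that the two directions of the privacy loss behave differently, because deleting a record widens the posterior.

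### 1.4 Organization

Appendix A proves the four lemmas above. Appendix B analyzes accuracy on Gaussian data. Appendix C combines them to prove Theorem 1.3.

## A PRIVACY OF A SINGLE DRAW

### A.1 Proof of Lemma 1.5

*Proof.* Let $D,\widetilde D$ differ only in sample $i$, and fix $F$. Let $T$ be a rate-$t$ subsample of $[n]\setminus\{i\}$. Since $D_T=\widetilde D_T$, the number $p=\Pr[\mathcal A(D_T)\in F]$ is the same for both datasets. Splitting on whether $i\in S$, and applying (2) to $D_{T\cup\{i\}}$, gives

$$\Pr[\mathcal A(D_S)\in F]\le(1-t)p+t(cp+\eta),\qquad\Pr[\mathcal A(\widetilde D_S)\in F]\ge(1-t)p .$$

The lemma follows because $1+\frac{ct}{1-t}\le e^{2ct}$. □

### A.2 Proofs of Lemmas from Section 1.2.3

*Proof of Lemma 1.7.* Put $u=1/s<1/4$. The matrix $H$ is positive semidefinite with diagonal entries at most $u$, so all its entries are at most $u$ in absolute value. Since $M'=M-x_ix_i^\top$, we have $\det M'=(1-H_{ii})\det M\ge\frac12\det M>0$.

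The Sherman–Morrison identity gives the classical deletion formulas (Cook & Weisberg, 1982): for $j\ne i$,

$$H'_{jj}=H_{jj}+\frac{H_{ij}^2}{1-H_{ii}},\qquad r'_j=r_j+\frac{H_{ij}\,r_i}{1-H_{ii}},\qquad\|r'\|^2=\|r\|^2-\frac{r_i^2}{1-H_{ii}} .$$

Using $|H_{ij}|\le u$ and $r_i^2\le u\|r\|^2/d$, we obtain

$$H'_{jj}\le\frac u{1-u},\qquad\|r'\|_\infty\le\frac{\|r\|_\infty}{1-u},\qquad\|r'\|^2\ge\left(1-\frac{2u}d\right)\|r\|^2>0 .$$

Thus $D'$ is regular, and

$$\frac1{s(D')}\le\frac u{(1-u)^2(1-2u)}\le\frac u{1-4u}=\frac1{s-4}.\qquad\square$$

*Proof of Lemma 1.8.* Let $\hat\beta=M^{-1}X^\top y$. Given $W=w$, the output is Gaussian with mean $\hat\beta$ and covariance $\|r\|^2M^{-1}/w$. The density of $W$ is proportional to $w^{dB/2-1}e^{-w/2}$. So, up to a factor depending only on $d$ and $B$, the density $f_D(\beta)$ equals

$$\frac{\sqrt{\det M}}{\|r\|^d}\int_0^\infty w^{(dB+d)/2-1}\exp\left(-\frac w2\cdot\frac{\|r\|^2+\|X(\beta-\hat\beta)\|^2}{\|r\|^2}\right)dw .$$

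By Pythagoras, $\|r\|^2+\|X(\beta-\hat\beta)\|^2=\|y-X\beta\|^2$. Rescaling $w$ shows that the integral is $(\|r\|/\|y-X\beta\|)^{dB+d}$ times a constant depending only on $d$ and $B$. □

*Proof of Lemma 1.9.* Fix $D$, $D'=D_{-i}$ and $F$. If $F$ contains REJECT, then $\Pr[\mathrm{DRAW}(D')\in F]\ge1/2$ because of the coin, and (2) holds. So assume $F\subseteq\mathbb R^d$, and let $q(D)$ be the probability that $\mathrm{DRAW}(D)$ reaches line 3.

If $D$ is not regular or $s(D)<B$, then $q(D)\le2^{-B}$, and again (2) holds.

Otherwise $s(D)\ge B>4$, and Lemma 1.7 applies. Its first bound gives $q(D)\le16\,q(D')$. We also have $\|y'-X'\beta\|\le\|y-X\beta\|$ for every $\beta$. Hence Lemma 1.8 and the other two bounds give

$$\frac{f_D(\beta)}{f_{D'}(\beta)}\le\sqrt2\left(1-\frac2{dB}\right)^{-dB/2}\le4\sqrt2<8,$$

where we used $(1-1/x)^x\ge1/4$ for $x\ge2$. Therefore $q(D)\int_Ff_D\le128\,q(D')\int_Ff_{D'}$, which implies (2). □

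## B UTILITY ANALYSIS

**Theorem B.1** (Accuracy). *Suppose $tn\ge4dB\Lambda$. On data from Definition 1.2, Algorithm 2 has excess risk at most $\alpha$ with probability at least $1-\gamma$.*

We use one standard bound, which is Corollary 5.35 of Vershynin (2010) with deviation $\sqrt N/4$.

**Fact B.2.** *Let $G$ be an $N\times p$ matrix of independent standard Gaussians, with $N\ge16p$. With probability at least $1-2e^{-N/32}$, we have $\frac N4I\preceq G^\top G\preceq\frac{9N}4I$.*

*Proof of Theorem B.1.* Replacing $(X,y)$ by $(X\Sigma^{-1/2},(y-X\beta^\star)/\sigma)$ preserves the regularity and the score of every subsample. It maps each output $\beta$ to $\Sigma^{1/2}(\beta-\beta^\star)/\sigma$. We may therefore assume that $[X\ y]$ has independent standard Gaussian entries, and show that the output has norm at most $\alpha$.

Call an event *rare* if its probability is at most $4e^{-\Lambda/32}$. Since $k\le1/t\le n$ and $d+1\le n$, we will exclude at most $9n^3$ rare events. Their total probability is at most $36n^3(\gamma/4n)^3\le\gamma$.

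Let $N_j=|S_j|$, and let $M_j,r^{(j)},g_j,W_j$ be the quantities of round $j$. We regard $g_j$ and $W_j$ as drawn even in rounds that do not use them. Let $J$ be the set of rounds whose coin shows heads.

**Subsamples and coins.** Outside $k+1+n$ rare events,

$$N_j\ge\frac{tn}2\ge2dB\Lambda\ \text{ for all }j,\qquad|J|\ge\frac k4,\qquad\text{each }i\in[n]\text{ lies in at most }\Lambda\text{ of the }S_j.\tag{3}$$

Indeed, Chernoff bounds give failure probabilities $e^{-tn/8}$ and $e^{-k/8}$ for the first two claims, and $tn,k\ge\Lambda$. The third fails for a given $i$ with probability at most $\binom k\Lambda t^\Lambda\le1/\Lambda!$, since $kt\le1$. From now on, fix subsamples and coins that satisfy (3). This does not affect the law of the data or of the $g_j$ and $W_j$.

**Scales.** Apply Fact B.2 with $p=d$ once and with $p=1$ twice. Outside $3k$ rare events, every $j$ satisfies

$$M_j\succeq\frac{N_j}4I,\qquad\|r^{(j)}\|^2\le\|y_{S_j}\|^2\le\frac{9N_j}4,\qquad W_j\ge\frac{dB}4.\tag{4}$$

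**Every subsample passes the test.** Fix $j$. The subsample $D_{S_j}$ is almost surely regular. Apply Gram–Schmidt to the columns of $[X_{S_j}\ y_{S_j}]$, obtaining $v_1,\dots,v_{d+1}\in\mathbb R^{N_j}$. The hat matrix and normalized residual of this subsample are

$$H=\sum_{a\le d}v_av_a^\top,\qquad\frac{r^{(j)}}{\|r^{(j)}\|}=v_{d+1}.$$

By rotation invariance, each $v_a$ is distributed as $z/\|z\|$ with $z\sim\mathcal N(0,I_{N_j})$. For a given $i$, we have both $z_i^2\le\Lambda/4$ and $\|z\|^2\ge N_j/4$, except with probability $2e^{-\Lambda/8}+2e^{-N_j/32}$.

So, outside at most $kn(d+1)$ rare events over all rounds, every entry of every $v_a$ has square at most $\Lambda/N_j$. Then $1/s(D_{S_j})\le d\Lambda/N_j\le1/(2B)$, and line 2 of DRAW never rejects. The output of Algorithm 2 is then $U+V$, where

$$U=\frac1{|J|}\sum_{j\in J}M_j^{-1}X_{S_j}^\top y_{S_j},\qquad V=\frac1{|J|}\sum_{j\in J}\frac{\|r^{(j)}\|}{\sqrt{W_j}}\,M_j^{-1}X_{S_j}^\top g_j .$$

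**The average is small.** The vectors $U$ and $V$ are defined whether or not the tests pass, and we bound them without conditioning on the tests. Fix a coordinate $a\in[d]$. Let $w_j\in\mathbb R^n$ be row $a$ of $M_j^{-1}X_{S_j}^\top$, padded with zeros outside $S_j$. The first inequality in (4) gives $\|w_j\|^2=(M_j^{-1})_{aa}\le4/N_j$.

Condition on any $X$ for which that inequality holds for all $j$. The vector $y$ is still standard Gaussian, so $U_a$ is a centered Gaussian with variance

$$\frac1{|J|^2}\Big\|\sum_{j\in J}w_j\Big\|^2\le\frac\Lambda{|J|^2}\sum_{j\in J}\|w_j\|^2\le\frac2{dB|J|}\le\frac8{dBk}.$$

The first step is Cauchy–Schwarz in each entry, where by (3) at most $\Lambda$ of the $w_j$ are nonzero.

Next, condition instead on any $X,y,W_1,\dots,W_k$ that satisfy (4). Then $V_a$ is a centered Gaussian with variance

$$\frac1{|J|^2}\sum_{j\in J}\frac{\|r^{(j)}\|^2\,\|w_j\|^2}{W_j}\le\frac{36}{dB|J|}\le\frac{144}{dBk}.$$

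A centered Gaussian lies more than $\sqrt\Lambda$ standard deviations from zero with probability at most $2e^{-\Lambda/2}$. Outside $2d$ more rare events, we conclude that

$$\|U+V\|^2\le d\,(\sqrt8+12)^2\,\frac{\Lambda}{dBk}\le\frac{225\,\Lambda}{Bk}\le\alpha^2.\qquad\square$$

## C PROOF OF THEOREM 1.3

**Fact C.1** (Composition; Dwork & Roth, 2014, Theorems 3.16 and 3.20). *The joint output of $k$ independent runs of an $(\varepsilon_0,\delta_0)$-DP algorithm is $(k\varepsilon_0,k\delta_0)$-DP. For every $\delta'\in(0,1)$, it is also*

$$\left(\varepsilon_0\sqrt{2k\ln(1/\delta')}+k\varepsilon_0(e^{\varepsilon_0}-1),\ k\delta_0+\delta'\right)\text{-DP}.$$

*Proof of Theorem 1.3.*

**Privacy.** By Lemmas 1.5 and 1.9, each round is $(\varepsilon_0,\delta_0)$-DP with $\varepsilon_0=256t$ and $\delta_0=t2^{-B}$. Since $kt\le1$, we have $k\delta_0\le\delta/2$.

The choice of $t$ ensures that $\varepsilon_0\le\varepsilon/k$ or $\varepsilon_0\le\varepsilon/\sqrt{8kB}$. In the first case, the first bound of Fact C.1 suffices. In the second case, apply the second bound with $\delta'=\delta/2$. As $\ln(2/\delta)\le B$ and $e^{\varepsilon_0}-1\le2\varepsilon_0$, its first parameter is at most $\varepsilon/2+\varepsilon^2/(4B)\le\varepsilon$.

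Either way, the list of all $k$ outputs, rejections included, is $(\varepsilon,\delta)$-DP. Line 3 of Algorithm 2 only post-processes this list.

**Utility.** By Theorem B.1, it suffices to check that (1) implies $n\ge4dB\Lambda/t$. If $\alpha^2B\ge225$, then $k=\Lambda$ and $1/t\le256\Lambda/\varepsilon$. Otherwise $k\le450\Lambda/(\alpha^2B)$, and so $\sqrt{8kB}\le60\sqrt\Lambda/\alpha\le6\Lambda/\alpha$, using $\Lambda\ge100$. In both cases,

$$\frac{4dB\Lambda}t\le\Lambda^2\max\left\{\frac{1800\,d}{\alpha^2},\ \frac{6144\,dB}{\alpha\varepsilon},\ \frac{1024\,dB}{\varepsilon}\right\}\le n .$$

**Time Complexity.** The set $S_j$ can be generated in time $O(|S_j|+1)$ by drawing the geometric gaps between its elements. If $|S_j|\le d$, the round rejects at once. Otherwise, one QR factorization of $[X_{S_j}\ y_{S_j}]$ decides regularity and gives the score and the fit, in time $O(|S_j|d^2)$. The variable $W_j$ is a sum of $dB\le tn$ squared Gaussians. A round therefore takes expected time $O(tnd^2)$, and the total is $O(nd^2)$ because $kt\le1$. □

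*Remark C.2* (Worst-case time). To get time $O(nd^2)$ on every run, let DRAW reject any subsample with more than $2tn$ rows. Lemma 1.9 still holds, since a dataset within this limit stays within it after a deletion. The proof of Theorem B.1 gains $k$ rare events, each of probability at most $e^{-tn/3}$, and the total count remains below $9n^3$.
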